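# Asymptotically Optimal Base Densities for the Fan–Hu Higher Order Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Hu obtained two kernels of order $k$ from a base function $K$: a bias-corrected kernel $W_k$, and a kernel $V_k$ proportional to $K^{(k-1)}(x)/x$. We study how good these kernels can be when $k$ is even and $K$ is a symmetric probability density, which may depend on $k$. The criterion is a constant $C$ proportional to the sample size needed for a given asymptotic mean integrated squared error. Every base density with finite $k$th moment gives $C(W_k)\ge 2k^2/(2k+1)$, and as $k\to\infty$,

$$\inf_K C(W_k)\sim k,\qquad \inf_K C(V_k)^k\to \frac2\pi\,e^{1/2-\gamma},$$

where $\gamma$ is Euler's constant. The second limit is attained by explicit base densities, and every sequence attaining it converges in law, after scaling, to the logistic distribution. A suitable $V_k$ has smaller $C$ than the Gasser–Müller–Mammitzsch kernel at every even order $k\ge4$, and the best ratio tends to $2/e$. We also find the corresponding limit over all symmetric kernels, with bias measured in the worst case.

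*Abbreviated title.* Optimal Base Densities.
*AMS 2020 subject classification.* Primary 62G07. Secondary 62G20, 41A44.
*Key words and phrases.* Bias correction, higher order kernel, logistic distribution, optimal kernel, Peano kernel.

## 1 Introduction

Suppose that a smooth density $f$ is estimated from a random sample $X_1,\dots,X_n$ by

$$f_n(x)=\frac1{nh}\sum_{j=1}^n M\Big(\frac{x-X_j}{h}\Big). \tag{1.1}$$

A kernel $M$ of order $k$ brings the bias down to $O(h^k)$. Such kernels are usually generated from a probability density; see Wand and Schucany (1990), Berlinet (1993) and Jones and Foster (1993). Fan and Hu (1992) gave two rules for doing so:

$$W_k(x)=\sum_{l=0}^{k-1}\binom{k}{l+1}\frac{x^lK^{(l)}(x)}{l!},\qquad V_k(x)=c\,\frac{K^{(k-1)}(x)}{x}, \tag{1.2}$$

where $c$ is a normalizing constant. The first comes from a Taylor extrapolation of the estimate to bandwidth zero. They showed that both have order $k$, and computed variances for particular densities $K$. The subject of this note is the best choice of $K$.

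Any theory of optimal higher order kernels needs a side condition, because the leading bias coefficient can be made arbitrarily small at bounded variance (Mynbaev *et al.* (2014)). The established condition is that the kernel change sign only $k-2$ times. Under it the polynomial kernel of Gasser, Müller and Mammitzsch (1985) is optimal; see Granovsky and Müller (1989, 1991), and Yamasaki and Tanaka (2023) for a recent use of this approach.

The rules (1.2) carry their own side condition, namely $K\ge0$. We show that it keeps the optimum away from zero, and that the two rules then behave very differently. The first loses a factor of about $k$ in sample size, whatever the base density. The second contains the Gasser–Müller–Mammitzsch kernel and can do better. At equal variance, its least bias constant is smaller than that of this kernel by a factor exponential in $k$. It is asymptotically $\pi e^{-\gamma}\approx1.76$ times the least worst-case bias of any symmetric kernel.

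The last comparison requires the optimal recovery constant that governs sup-norm estimation (Korostelev (1993), Donoho (1994)). To our knowledge its value at integer smoothness is known only for $k\le2$; see Gabushin (1968) and Leonov (1997). We obtain its asymptotic value for even $k$.

Several tools are borrowed. The lower bound for $W_k$ rests on the sensitivity integral of Bode (1945), and the matching example on the filter of Butterworth (1930). A related loss of order $k$ appears in the half-line $L^2$ inequalities of Kalyabin (2004), where there is no positivity constraint. Our limiting extremal problem is solved by duality and analytic functions in a strip, following the plan of Carvalho Corso and Ried (2024).

The results are stated and discussed in section 2 and proved in section 3.

## 2 Main Results

Throughout, $k\ge2$ is even, limits in $k$ are taken through even values, and $\hat g(t)=\int e^{itx}g(x)\,dx$. Let $\mathcal M_k$ be the set of real, even, square integrable $M$ with

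$$\int(1+|x|^k)|M|<\infty,\qquad \int M=1,\qquad \int x^jM=0\quad(0<j<k).$$

Write $\mu_k(M)=\int x^kM$. The Peano kernel of $M$ is

$$P_M(x)=\frac1{(k-1)!}\int_{|x|}^\infty(y-|x|)^{k-1}M(y)\,dy .$$

If $g^{(k)}$ is bounded and continuous, Taylor's formula gives $\int gM-g(0)=\int g^{(k)}P_M$. In particular $\int P_M=\mu_k(M)/k!$ and

$$\hat M(t)-1=(it)^k\hat P_M(t). \tag{2.1}$$

Define

$$R(M)=\int M^2,\qquad B(M)=\int|P_M|,\qquad C(M)=\pi R(M)B(M)^{1/k}.$$

Thus $B$ is the worst-case bias constant under a bound on the $k$th derivative, and $C$ is unchanged when $M$ is rescaled. If also $f^{(k)}\in L^2$, the mean integrated squared error of (1.1) is at most

$$\frac{R(M)}{nh}+B(M)^2h^{2k}\int (f^{(k)})^2 . \tag{2.2}$$

The minimum of (2.2) over $h$ depends on $M$ and $n$ only through $C(M)/n$. Hence ratios of $C$ are ratios of equivalent sample sizes, and ratios of $C^k$ are ratios of bias constants at equal variance.

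By a *base density* we mean an even probability density. By Leibniz's rule,

$$xW_k(x)=\frac{\{x^kK(x)\}^{(k-1)}}{(k-1)!}. \tag{2.3}$$

Let $\mathcal W_k$ consist of the members of $\mathcal M_k$ that satisfy (2.3) for a base density with finite $k$th moment. Let $\mathcal V_k$ consist of those that satisfy $xM=cK^{(k-1)}$ for a base density $K$ and a constant $c$. Derivatives are understood as distributions, so the lower bounds need no further smoothness.

**Lemma 2.1.** *We have $\mathcal W_k\subset\mathcal V_k$. If $M\in\mathcal V_k$ and $xM=cK^{(k-1)}$, then $P_M$ has constant sign, $B(M)=|\mu_k(M)|/k!=|c|/k$, and*

$$-\hat M'(t)=i^kc\,t^{k-1}\hat K(t). \tag{2.4}$$

So for both rules (2.2) is exactly the usual asymptotic mean integrated squared error, and $C$ is the classical criterion for comparing kernels. We begin with the first rule.

**Theorem 1.** *(i) For every even $k$ and every $M\in\mathcal W_k$,*

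$$C(M)\ge\frac{2k^2}{2k+1}.$$

*(ii) As $k\to\infty$, $\inf_{\mathcal W_k}C\sim k$. This remains true if the base densities are required to be Schwartz functions.*

**Remark 1.** By (2.1), every $M\in\mathcal M_k$ satisfies $|\hat M(t)|\ge(1-B|t|^k)_+$. The right side is the filter of Pinsker (1980). Plancherel's theorem gives $C(M)\ge 2k^2/\{(k+1)(2k+1)\}$, and the bound of Theorem 1 is exactly $k+1$ times as large. The loss arises because the moments of $W_k$ vanish on each half-line separately. It therefore has the variance of a boundary kernel even at interior points.

For the second rule, let

$$\ell(x)=\frac{\pi}{4\cosh^2(\pi x/2)},\qquad \theta(x)=x\log\pi-2\arg\Gamma\Big(\frac{1+ix}2\Big)-\int_0^x\frac{\pi u}2\tanh\frac{\pi u}2\,du .$$

The function $\ell$ is a logistic density. The argument is chosen continuously, with $\theta(0)=0$.

**Theorem 2.** *(i) As $k\to\infty$,*

$$\inf_{M\in\mathcal V_k}C(M)^k\to\tau=\frac2\pi e^{1/2-\gamma}=0.5893\ldots$$

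*(ii) For all large $k$, the base density proportional to*

$$\ell(x)\{1+\cos(kx-\theta(x))\} \tag{2.5}$$

*generates a kernel $V_k^*\in\mathcal V_k$, and $C(V_k^*)^k\to\tau$.*

*(iii) Suppose that $M_k\in\mathcal V_k$ and $C(M_k)^k\to\tau$. If $Y_k$ has the base density of $M_k$, then $Y_k/\{kB(M_k)^{1/k}\}$ converges in law to the density $\ell$.*

*(iv) If the kernels $M_k\in\mathcal V_k$ all have the same base density, then $C(M_k)^k\to\infty$.*

Next we ask how much could be gained by leaving the family (1.2) altogether.

**Theorem 3.** *As $k\to\infty$,*

$$\inf_{M\in\mathcal M_k}C(M)^k\to\frac{2\sqrt e}{\pi^2}=0.3341\ldots$$

The ratio of the limits in Theorems 2 and 3 is $\pi e^{-\gamma}$. In terms of the bound (2.2), no kernel in $\mathcal M_k$ saves more than a fraction $O(1/k)$ of the sample size needed by $V_k^*$. The dual form of Theorem 3 is as follows.

**Corollary 1.** *Let $A_k$ be the least constant such that $|g(0)|^{2k+1}\le A_k\|g\|_2^{2k}\|g^{(k)}\|_\infty$ for all real Schwartz functions $g$. As $k\to\infty$ through even values,*

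$$A_k\sim 4e^{3/2}\,k\,\pi^{-k-2}.$$

Finally, let $G_k$ be the Gasser–Müller–Mammitzsch kernel. It is the kernel of order $k$ supported on $[-1,1]$ that is a polynomial of degree $k$ there and vanishes at $\pm1$.

**Theorem 4.** *The kernel $G_k$ belongs to $\mathcal V_k$, with base density proportional to $(1-x^2)_+^k$. For every even $k\ge4$ there is an $M\in\mathcal V_k$ with $C(M)<C(G_k)$. Moreover $C(G_k)\to e/2$, so that $C(V_k^*)/C(G_k)\to2/e$.*

**Example 1.** Table 1 compares the bound of Theorem 1 with the normal-based $W_k$, whose variance is taken from Fan and Hu (1992), and with $G_k$. At order four, every base density leaves $W_4$ needing more than four times as many observations as $G_4$.

Table 1: Values of $C$ at orders 2–6

| $k$ | lower bound on $\mathcal W_k$ | $W_k$, normal base | $G_k$ |
|---|---|---|---|
| 2 | 1.60 | 1.72 | 0.596 |
| 4 | 3.56 | 4.17 | 0.829 |
| 6 | 5.54 | 7.93 | 0.946 |

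**Remark 2.** These comparisons concern the constant in (2.2). Exact finite sample errors, as computed by Hansen (2005), are a separate matter. We do not determine the minimizers at a fixed $k$.

## 3 Proofs

### 3.1 Proof of Lemma 2.1

By (2.3), $W_k$ is the kernel $V_k$ generated by the base density $x^kK/\mu_k(K)$. Taking Fourier transforms in $xM=cK^{(k-1)}$ gives (2.4). Integrating (2.4) and comparing with (2.1), we get

$$\hat P_M(t)=-\frac ck\int_0^1ku^{k-1}\hat K(ut)\,du .$$

The integral is a characteristic function. So $P_M$ is $-c/k$ times a probability density, and the lemma follows.

### 3.2 Proof of Theorem 1

**The lower bound.** Let $M\in\mathcal W_k$ and $Q=x^kK/(k-1)!$. Then $Q\ge0$ and $Q^{(k-1)}=xM$, and $\int Q=kB$ by Lemma 2.1. Hence $Q\in C^{k-2}$, with $Q^{(k-2)}$ absolutely continuous. Since $Q/x^k$ is integrable, $Q^{(j)}(0)=0$ for $j\le k-2$. For $\operatorname{Re}s\ge0$ put

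$$S(s)=1-2\int_0^\infty e^{-sx}M(x)\,dx . \tag{3.1}$$

This function is bounded and continuous, it is analytic for $\operatorname{Re}s>0$, and $S(0)=0$. There are no boundary terms at the origin, so

$$S'(s)=2s^{k-1}\int_0^\infty e^{-sx}Q(x)\,dx . \tag{3.2}$$

It follows that $|S(s)|\le B|s|^k$. By Plancherel's theorem, $\int|1-S(it)|^2dt=4\pi R$.

Let $\phi(u)=u^2-1-2\log u$. It is nonnegative and decreases on $(0,1]$, and

$$|1-S|^2=\phi(|S|)+2(\log|S|+1-\operatorname{Re}S).$$

Put $\omega(t)=\sigma^2/(\sigma^2+t^2)$, with $\sigma$ large. Poisson's formula for $\operatorname{Re}S$ and Poisson's inequality for $\log|S|$ give

$$\int\omega\,|1-S(it)|^2dt\ \ge\ \int\omega\,\phi(|S(it)|)\,dt+2\pi\sigma\{\log S(\sigma)+1-S(\sigma)\}.$$

Because $M\in L^2$, we have $1-S(\sigma)=o(\sigma^{-1/2})$. So the last term tends to zero as $\sigma\to\infty$. By monotone convergence,

$$4\pi R\ge2\int_0^{B^{-1/k}}\phi(Bt^k)\,dt=2B^{-1/k}\Big(\frac1{2k+1}-1+2k\Big)=\frac{8k^2}{2k+1}B^{-1/k}.$$

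This proves (i).

**The construction.** Let $k$ be large, $p=\lceil k^{3/4}\rceil$, $m=k-p$ and $\varepsilon=k^{-1/4}$. Put

$$z_j=\exp\{i\pi(2j-m-1)/(2m)\}\quad(1\le j\le m),\qquad z_j=0\quad(m<j\le k).$$

These numbers are closed under conjugation, $\sum z_j=1/\sin(\pi/2m)\ge2m/\pi$, and $\operatorname{Re}z_j\ge1/m$ for $j\le m$.

The Butterworth polynomial $b(s)=\prod_{j\le m}(s+z_j)$ satisfies $|b(it)|^2=1+t^{2m}$. In the right half-plane, $\log|b|$ is therefore the Poisson integral of a nonnegative function that increases with $|t|$. The Poisson kernel is symmetric and unimodal, so

$$|b(\sigma+it)|\ge b(\sigma)\ge1\qquad(\sigma>0). \tag{3.3}$$

Define

$$H(s)=\frac1{s^pb(s)},\qquad A(s)=\sum_{j=1}^k\frac{z_j+\varepsilon}{s+z_j},\qquad S(s)=s^kH(s+\varepsilon).$$

Then $S'(s)=s^{k-1}(HA)(s+\varepsilon)$. Define even functions $M$ and $Q$ by (3.1) and (3.2). On $x>0$ both are exponentially decaying exponential polynomials.

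Since $S(s)=O(s^k)$ at zero, $M\in\mathcal M_k$. Since $HA=O(s^{-k-1})$ at infinity, $Q=O(x^k)$ at zero and $Q^{(k-1)}=xM$. The function $K=(k-1)!\,Q/x^k$ has integral $\int_0^\infty S'(s)\,ds=1$, by (3.2). Thus $M\in\mathcal W_k$ once we show that $Q\ge0$.

For this we use a saddle point argument, of the kind used for coefficients of large powers (see De Angelis (2003)). Fix $x>0$. By continuity there is a $\sigma>0$ with $\sum_j(\sigma+z_j)^{-1}=x$. Put

$$a_j=\frac{\sigma}{\sigma+z_j},\qquad d_j=\frac{z_j+\varepsilon}{\sigma+z_j}.$$

Then $|a_j|\le1$, and $|1+iua_j|\ge(\sigma+\operatorname{Re}z_j)/|\sigma+z_j|\ge1/k$ for real $u$. For $j\le m$ we have $\operatorname{Re}d_j\ge\operatorname{Re}z_j/(1+\sigma)$ and $|d_j|\le3/(1+\sigma)$. For $j>m$ we have $d_j>0$. Hence $\sum|d_j|\le5\sum d_j$.

Invert the Laplace transform $HA$ along the line $s=\sigma(1+iu)$. This shows that $Q(x)$ is a positive multiple of $\int\varphi(u)r(u)\,du$, where

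$$\varphi(u)=\prod_j\frac{e^{iua_j}}{1+iua_j},\qquad r(u)=\frac1{\sum d_j}\sum_j\frac{d_j}{1+iua_j}.$$

For $|u|\le1/2$,

$$|r(u)-1|\le10|u|,\qquad \Big|\log\varphi(u)+\frac{u^2}2\sum a_j^2\Big|\le k|u|^3 ,$$

and $\sum a_j^2$ is real and at most $k$. As $\cos1>1/2$, for large $k$ we get $\operatorname{Re}(\varphi r)\ge\frac12e^{-1-ku^2/2}$ on $|u|\le k^{-1/3}$. This range contributes at least a constant times $k^{-1/2}$.

For all $u$ we have $|r|\le5k$, and $|\varphi|\le(1+u^2)^{-p/2}$ by (3.3). So the remaining range contributes at most $5\pi k(1+k^{-2/3})^{1-p/2}=o(k^{-1/2})$ in modulus. These bounds do not depend on $x$. Hence $Q>0$ on $(0,\infty)$ for all large $k$.

It remains to bound $C(M)$. By (3.2) and (3.3), $kB=\int Q=kH(\varepsilon)\le k\varepsilon^{-p}$, so $B^{1/k}\le1+o(1)$. Also $|S(it)|\le|t|^m/|b(it)|\le1$, so $|1-S|^2\le2\operatorname{Re}(1-S)$ on the imaginary axis. Poisson's formula now gives

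$$4\pi R\le2\pi\lim_{\sigma\to\infty}\sigma\{1-S(\sigma)\}=2\pi\sum_j(z_j+\varepsilon)=4k(1+o(1)).$$

Thus $C(M)\le k(1+o(1))$.

The density $K$ is smooth except at zero. Multiply it by $1-\chi(x/\delta)$, where $0\le\chi\le1$ is an even smooth cutoff equal to one near zero, and renormalize. The result is a Schwartz density. The functions $x^l\{\chi(x/\delta)K(x)\}^{(l)}$, $l<k$, are bounded uniformly in $\delta$, and their supports shrink to zero. So by (1.2), $R$ and $B$ converge to their former values as $\delta\to0$. This proves (ii).

### 3.3 Proof of Theorems 2 and 3

We use an index $a$, equal to $1$ for Theorem 2 and to $0$ for Theorem 3. The transform of a good kernel falls from one to zero in a window of relative width $1/k$. Two lemmas solve the limiting problem in that window, and a third justifies the passage to the limit.

For a finite complex measure $\nu$ and a real function $w$, put

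$$T_a\nu(s)=1-\int\frac{e^{(1+i\xi)s}}{(1+i\xi)^a}\,d\nu(\xi),\qquad J(w)=\int\{w(s)^2-1_{s<0}\}\,ds .$$

The limiting problem is to minimize $J(T_a\nu)$ subject to $\|\nu\|\le1$. For $a=0$ it is the renormalized endpoint $\delta=0$ of the problem of minimizing $\int w^2e^{\delta s}ds$, which Carvalho Corso and Ried (2024) solved for $\delta>0$. We verify the solutions directly. For $|\operatorname{Re}z|<2$ let

$$D(z)=\exp\int_0^z\frac{\pi u}2\cot\frac{\pi u}2\,du,$$

$$\Omega_0(z)=(2\pi)^{-z}\,\Gamma(1+\tfrac z2)\Gamma(1-\tfrac z2)D(z),\qquad \Omega_1(z)=\pi^{-z}\,\Gamma(1+\tfrac z2)^2D(z).$$

These functions are analytic, and real on the real axis. They satisfy $\Omega_a(0)=1$, $\Omega_0'(0)=1-\log2\pi$ and $\Omega_1'(0)=1-\gamma-\log\pi$.

**Lemma 3.1.** *For real $\xi$,*

$$|\Omega_a(1+i\xi)|=\tfrac12|1+i\xi|^{1+a},\qquad |\Omega_a(i\xi)|=\frac{\pi\xi/2}{\sinh(\pi\xi/2)},\qquad |\Omega_a(-1+i\xi)|=2\pi|1+i\xi|^{1-a}\ell(\xi).$$

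*Uniformly for $|x|\le3/2$,*

$$\Omega_a(x+i\xi)=O\{(1+|\xi|)^{1+ax}e^{-\pi(1-x)|\xi|/2}\}. \tag{3.4}$$

**Proof.** We have $D(-z)=1/D(z)$ and $|D(i\xi)|=1$. Euler's integral $\int_0^{\pi/2}u\cot u\,du=\frac\pi2\log2$ gives $D(1)=2$. Integrating vertically from $1$, we obtain

$$\log D(1+i\xi)=\log\Big(2\cosh\frac{\pi\xi}2\Big)+i\int_0^\xi\frac{\pi u}2\tanh\frac{\pi u}2\,du . \tag{3.5}$$

The three identities now follow from $\Gamma(z+1)=z\Gamma(z)$ and the reflection formula.

For $|\xi|\ge1$, the integrand defining $D$ has real part $\pi|\xi|/2+O(1)$ at $x+i\xi$. Integrating horizontally from $i\xi$ gives $\log|D(x+i\xi)|=\pi x|\xi|/2+O(1)$. Stirling's formula then yields (3.4). ∎

Define

$$F_a(\xi)=\frac{\Omega_a(-1-i\xi)}{2\pi(1+i\xi)^{1-a}},\qquad w_a=T_a(F_a\,d\xi),\qquad J_a=\Omega_a'(0)-\tfrac12 .$$

Then $|F_a|=\ell$ and $w_a$ is real. By (3.5), $F_1=\ell e^{i\theta}$.

**Lemma 3.2.** *We have $J(w_a)=J_a$. If $\|\nu\|\le1$ and $w=T_a\nu$ is real, then*

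$$J(w)\ge J_a+\int(w-w_a)^2 .$$

**Proof.** Consider

$$\frac1{2\pi i}\int_{\operatorname{Re}z=x}e^{-zs}\,\Omega_a(z)\,\frac{dz}z .$$

At $x=-1$ it equals $w_a(s)-1$ by definition. By (3.4) the line may be moved. So the integral equals $w_a(s)-1$ for $-3/2\le x<0$, and $w_a(s)$ for $0<x<1$. Consequently

$$|w_a-1|+|w_a'|=O(e^{3s/2}),\qquad |w_a|+|w_a'|=O(e^{-xs})\quad\text{for each }0<x<1. \tag{3.6}$$

By Fourier inversion, $\int e^{zs}w_a\,ds=\Omega_a(z)/z$ for $0<\operatorname{Re}z<1$. Likewise $\rho=-w_a'$ satisfies $\int e^{zs}\rho\,ds=\Omega_a(z)$ for $|\operatorname{Re}z|<1$.

Using $|u|=\pi^{-1}\int(1-\cos u\xi)\xi^{-2}d\xi$ and Lemma 3.1, we find

$$\int w_a(1-w_a)=\frac12\iint|s-t|\rho(s)\rho(t)\,ds\,dt=\frac1{2\pi}\int\frac{1-|\Omega_a(i\xi)|^2}{\xi^2}\,d\xi=\frac12 .$$

In the last step the integrand has the primitive $\frac\pi2\coth\frac{\pi\xi}2-\frac1\xi$. Also $\int(w_a-1_{s<0})=\int s\rho=\Omega_a'(0)$. Subtracting gives $J(w_a)=J_a$.

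For the inequality, note that $|1-w|\le e^s$. We may assume $w\in L^2(0,\infty)$, since otherwise $J(w)=\infty$. Then

$$J(w)-J_a=\int(w-w_a)^2+1-2\int w_a(1-w).$$

For $1/2\le x<1$, Fubini's theorem gives

$$2\int e^{(x-1)s}w_a(1-w)\,ds=\int\frac{2\,\Omega_a(x+i\xi)}{(x+i\xi)(1+i\xi)^a}\,d\nu(\xi).$$

Let $x\uparrow1$. Dominated convergence applies on the left by (3.6), and on the right by (3.4). The limiting integrand on the right has modulus one, by Lemma 3.1. Hence $2\int w_a(1-w)\le1$. ∎

Put $\beta_0=4/\pi$ and $\beta_1=2$, so that

$$\beta_0e^{J_0}=\frac{2\sqrt e}{\pi^2},\qquad \beta_1e^{J_1}=\tau .$$

Take kernels $M_k$, along a sequence $k\to\infty$, in $\mathcal M_k$ if $a=0$ and in $\mathcal V_k$ if $a=1$. Rescale them so that $B(M_k)=\beta_a$. By (2.1) and Lemma 2.1, there are real functions $q_k$ with $\int|q_k|=\beta_a$ such that

$$1-\hat M_k(t)=t^k\hat q_k(t)\quad(a=0),\qquad -\hat M_k'(t)=kt^{k-1}\hat q_k(t)\quad(a=1). \tag{3.7}$$

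For $a=1$, $q_k$ is $\pm2$ times the base density. Define measures $\nu_k$ and $\lambda_k$ by

$$\int g\,d\nu_k=\int g(x/k)e^{ix}q_k(x)\,dx,\qquad \int g\,d\lambda_k=\frac1{\beta_a}\int g(x/k)|q_k(x)|\,dx .$$

Every subsequence has a further subsequence along which they converge, as functionals on $C_0(\mathbb R)$, to limits $\nu$ and $\lambda$. Here $\lambda\ge0$ has mass at most one. For $a=1$ we may also assume that the sign of $q_k$ is fixed.

**Lemma 3.3.** *If $C(M_k)^k$ is bounded along such a subsequence, then $|\nu|\le\lambda$, the function $T_a\nu$ is real, and*

$$\liminf C(M_k)^k\ge\beta_a\exp J(T_a\nu).$$

**Proof.** We first show that for each integer $j\ge2$ and each $g\in C_0$,

$$\int g(x/k)e^{ijx}q_k(x)\,dx\to0. \tag{3.8}$$

By density we may take $g=\hat\chi$ with $\chi\in C_c^\infty$. The integral is then $k\int\chi(k(t-j))\hat q_k(t)\,dt$. Substitute (3.7), and integrate by parts if $a=1$. The norms $\|\hat M_k\|_2$ are bounded, and eventually $t\ge3/2$ on the range of integration. So the integral is $O(k(2/3)^k)$.

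Let $\Phi_0(\zeta)=\arctan\zeta$, and let $\Phi_1(\zeta)=\zeta/(1\pm\zeta)$ with the sign of $q_k$. Each is a power series $\zeta+\cdots$ with bounded coefficients. For $|\zeta|<1$,

$$q_k(x)\operatorname{Re}\Phi_a(\zeta)\le|q_k(x)|/\beta_a .$$

Take $g,\eta\in C_0$ with $\|g\|_\infty<1$ and $\eta\ge0$. Put $\zeta=g(x/k)e^{ix}$, multiply by $\eta(x/k)$ and integrate. The series converges uniformly in $x$ and $k$, and by (3.8) only its first term survives in the limit. Thus $\operatorname{Re}\int\eta g\,d\nu\le\int\eta\,d\lambda$. Taking the supremum over $g$ gives $|\nu|\le\lambda$.

Now let $v_k(s)=\hat M_k((1+s/k)_+)$. By (2.1), $|1-v_k(s)|\le2e^s$. By Plancherel's theorem,

$$C(M_k)^k=\beta_a\{1+J(v_k)/k\}^k. \tag{3.9}$$

Since $\hat\nu_k(s)=\hat q_k(1+s/k)$, (3.7) says that $1-v_k(s)$ equals

$$(1+s/k)_+^k\,\hat\nu_k(s)\quad(a=0),\qquad \int_{-\infty}^s(1+u/k)_+^{k-1}\hat\nu_k(u)\,du\quad(a=1).$$

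The functions $\hat\nu_k$ are uniformly bounded and converge to $\hat\nu$ weak-star in $L^\infty$. Hence $v_k\to T_a\nu$ weakly in $L^2[-N,N]$ for every $N$, and the limit is real. The part of $J(v_k)$ outside $[-N,N]$ is at least $-4e^{-N}$. Weak lower semicontinuity of the norm, followed by $N\to\infty$, gives $\liminf J(v_k)\ge J(T_a\nu)$. Now apply (3.9). ∎

Lemmas 3.2 and 3.3 show that the lower limits of the infima in Theorems 2 and 3 are at least $\beta_ae^{J_a}$.

**Proof of Theorem 2.** We prove (ii), which also completes (i). Rescale (2.5) to

$$K(x)=k^{-1}\big[\ell(x/k)+\operatorname{Re}\{e^{-ix}F_1(x/k)\}\big].$$

This function is even and nonnegative. It is a Schwartz function, by (3.4) and Cauchy's estimates.

Let $\psi=\hat F_1$, so that $e^s\psi(s)=-w_1'(s)$. Since $\hat\ell(u)=u/\sinh u$, (3.6) gives, uniformly for $t\ge0$,

$$2\hat K(t)=\psi(k(t-1))+2\hat\ell(kt)+\psi(-k(t+1))=\psi(k(t-1))+O(e^{-kt/2}).$$

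Also $\hat K(0)=1+\psi(-k)\to1$.

The even Schwartz function $U=2ki^kK^{(k-1)}(x)/x$ has vanishing moments of orders $1,\dots,k-1$. As in (2.4), for $t\ge0$,

$$\hat U(t)=2k\int_t^\infty u^{k-1}\hat K(u)\,du=y_k(k(t-1))+e_k(t),\qquad y_k(s)=\int_s^\infty(1+u/k)^{k-1}\psi(u)\,du .$$

The supremum and the $L^1$ norm of $e_k$ on $(0,\infty)$ are $O(k!\,(2/k)^k)$. This is exponentially small, and so is the $L^2$ norm of $e_k$.

By (3.6), the integrand of $y_k$ is $O(e^{-|u|/2})$ on $u\ge-k$, uniformly in $k$. Hence $y_k\to w_1$ pointwise and $m_k=y_k(-k)\to1$. Moreover $y_k(s)/m_k-1_{s<0}=O(e^{-|s|/2})$ uniformly for $s\ge-k$.

In particular $\hat U(0)\to1$. So $M=U/\hat U(0)$ lies in $\mathcal V_k$ for large $k$, and it is a rescaling of $V_k^*$. Lemma 2.1 gives $B(M)=2\hat K(0)/\hat U(0)\to2$. By dominated convergence,

$$k\{\pi R(M)-1\}=\int_{-k}^\infty\{(y_k/m_k)^2-1_{s<0}\}\,ds+o(1)\to J_1 .$$

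Therefore $C(M)^k\to2e^{J_1}=\tau$.

For (iii), Lemmas 3.2 and 3.3 force $T_1\nu=w_1$ for every subsequential limit. By uniqueness of Fourier transforms, $\nu=F_1\,d\xi$. Then $\lambda\ge|\nu|=\ell\,d\xi$. As $\lambda$ has mass at most one, $\lambda=\ell\,d\xi$. Finally, $\lambda_k$ is the law of $2^{1/k}Y_k/\{kB(M_k)^{1/k}\}$.

For (iv), suppose that $C(M_k)^k$ is bounded along a subsequence. After rescaling there are numbers $\alpha_k>0$ such that

$$\int g\,d\nu_k=\pm2\int g(\alpha_ky/k)e^{i\alpha_ky}K(y)\,dy .$$

We may assume that $\alpha_k$ and $\alpha_k/k$ converge in $[0,\infty]$. If $\alpha_k$ has a finite limit, then $\nu$ is a multiple of the point mass at zero. Otherwise $\nu=0$ by the Riemann–Lebesgue lemma, because $g(\alpha_ky/k)K(y)$ converges in $L^1$. In both cases $T_1\nu=1-be^s$ for a constant $b$. Then $J(T_1\nu)=\infty$, which contradicts Lemma 3.3. ∎

**Proof of Theorem 3.** Only the upper bound remains. We use the standard fact that convergence of $\hat F$ in the Sobolev space $H^1$ implies convergence of $F$ in $L^1$.

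With a smooth cutoff $\chi$ as in section 3.2, let

$$w(s)=\chi(s/N)w_0(s)+\{1-\chi(s/N)\}1_{s<0},\qquad \hat F(s)=e^{-s}\{1-w(s)\}.$$

By (3.6), as $N\to\infty$ we have $J(w)\to J_0$ and $\hat F\to\hat F_0$ in $H^1$. Hence $\|F\|_1\to1$.

Fix $N$ and define $M_k$ by $\hat M_k(t)=w(k\log|t|)$. This transform is smooth, has compact support and equals one near zero. So $M_k\in\mathcal M_k$, and

$$k\{\pi R(M_k)-1\}=\int(w^2-1_{s<0})e^{s/k}ds\to J(w).$$

Define $Z_k$ by $\hat Z_k(s)=\hat F(k\log(1+s/k))$ for $s>-k$, and $\hat Z_k(s)=0$ otherwise. For large $k$, $\hat Z_k$ vanishes to the left of a fixed interval and equals $(1+s/k)^{-k}$ to its right. On that interval it converges to $\hat F$ in $C^1$. Hence $\hat Z_k\to\hat F$ in $H^1$, and $Z_k\to F$ in $L^1$.

By (2.1), $\pm\hat P_{M_k}(t)=\hat Z_k(k(t-1))+\hat Z_k(-k(t+1))$. Since $\hat Z_k$ is real,

$$B(M_k)=2\int|\operatorname{Re}\{e^{-ik\xi}Z_k(\xi)\}|\,d\xi\to\frac4\pi\|F\|_1 .$$

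The limit follows by approximating $F$ with step functions, as $|\cos|$ has mean $2/\pi$. Thus $C(M_k)^k\to\beta_0\|F\|_1e^{J(w)}$. Now let $N\to\infty$. ∎

### 3.4 Proof of Corollary 1

Put $\kappa_k=(2k+1)^{2k+1}/(2k)^{2k}\sim2ek$. For $\alpha,\beta>0$,

$$\min_{h>0}\,(\alpha h^{-1/2}+\beta h^k)^{2k+1}=\kappa_k\alpha^{2k}\beta . \tag{3.10}$$

Each $M\in\mathcal M_k$ gives $|g(0)|\le(R/h)^{1/2}\|g\|_2+Bh^k\|g^{(k)}\|_\infty$ for all $h$. Hence $\pi^kA_k/\kappa_k\le\inf_{\mathcal M_k}C^k$.

Conversely, (3.10) implies $|g(0)|\le\|g\|_2+(A_k/\kappa_k)\|g^{(k)}\|_\infty$. By the Hahn–Banach theorem in $L^2\times C_0$, there are a function $M$ and a measure $P$ with

$$\int gM-g(0)=\int g^{(k)}dP,\qquad \|M\|_2\le1,\qquad\|P\|\le A_k/\kappa_k .$$

We may take both to be real and even. Then (2.1) holds with $P$ in place of $P_M$. It shows that $\hat P\in L^2$, so $P$ has an integrable density.

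For $a=0$, the proof of Lemma 3.3 used only (2.1) and $M\in L^2$. Therefore $\liminf\pi^kA_k/\kappa_k\ge2\sqrt e/\pi^2$. With Theorem 3, this proves the corollary.

### 3.5 Proof of Theorem 4

Let $p_j$ be the Legendre polynomials and $Q_0=(1-x^2)_+^k$. By Rodrigues' formula, $Q_0^{(k-1)}/x$ is proportional on $[-1,1]$ to

$$u=(p_{k-1}-p_{k+1})/x .$$

This polynomial has degree $k$, vanishes at $\pm1$, and has zero moments of orders $1,\dots,k-1$.

For odd $j\le j'$, the three-term recurrence and orthogonality give

$$\int_{-1}^1\frac{p_j}x=\frac2{p_j'(0)},\qquad \int_{-1}^1\frac{p_jp_{j'}}{x^2}=\frac{2p_j'(0)}{p_{j'}'(0)}.$$

Also $p_{k+1}'(0)=-(1+1/k)\,p_{k-1}'(0)$. Hence

$$\int u=\frac{2(2k+1)}{(k+1)p_{k-1}'(0)},\qquad \int u^2=\frac{4(2k+1)}{k+1},\qquad \int x^ku=\frac{2^k\{(k-1)!\}^2}{(2k-1)!}.$$

So $G_k=u/\int u$ belongs to $\mathcal V_k$. Since $|p_{k-1}'(0)|=(k-1)!!/(k-2)!!\sim(2k/\pi)^{1/2}$, we get $\pi R(G_k)\sim k$ and $B(G_k)^{1/k}\sim e/(2k)$. Thus $C(G_k)\to e/2$, while $C(V_k^*)\to1$ by Theorem 2.

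Now fix $k\ge4$. Let $\eta\ge0$ be smooth with support in $[-1,1]$, let $0<\delta<1/2$, and put

$$Q=Q_0+\varepsilon\,\eta\Big(\frac{|x|-1}\delta\Big),\qquad U=Q^{(k-1)}/x .$$

For small $\varepsilon\ge0$, the kernel $M=U/\int U$ lies in $\mathcal V_k$. By Lemma 2.1,

$$C(M)^k=\frac{\pi^k(\int U^2)^k\int Q}{k\,|\int U|^{2k+1}}.$$

Differentiate in $\varepsilon$ at zero. The derivative of $\int Q$ is $O(\delta)$. So is that of $\int U$, after $k-1$ integrations by parts.

As $x\uparrow1$, we have $Q_0^{(k-1)}(x)/x^2=d(x-1)+O((x-1)^2)$ with $d\ne0$. The derivative of $\int U^2$ is therefore

$$4d\,\delta^{3-k}\int_{-1}^0y\,\eta^{(k-1)}(y)\,dy+O(\delta^{4-k})=-4d\,\delta^{3-k}\eta^{(k-3)}(0)+O(\delta^{4-k}).$$

Because $k-3\ge1$, we can choose $\eta\ge0$ with $d\,\eta^{(k-3)}(0)>0$. For small $\delta$ the derivative of $C(M)^k$ is then negative. Hence $C(M)<C(G_k)$ for small $\varepsilon>0$.
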